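# Unavoidable Harm from Information Discrepancy in Strategic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a welfare-maximizing decision rule lowers the true quality of a group whose members learn the rule only from their peers. Bechavod, Podimata, Wu and Ziani gave a matrix test that decides this for one profile of effort costs, and stated that proportional costs always pass it. We show that the latter statement is false and that information alone can force harm. We attach to the groups' information subspaces a number $\kappa\ge1$, the value of a semidefinite program that does not involve costs. If $\kappa>1$, then under every regular cost profile some ground truth harms a group. Regularity is a rank condition that holds for proportional costs, decomposable costs, and almost all costs. If $\kappa=1$, suitable costs make the harm arbitrarily small. Among $m$ groups, one can always be made to lose $(\sqrt\kappa-1)^2/(2m\sqrt\kappa)$ times the net social gain, and this is optimal for every $m$ and $\kappa$. We also prove an optimal bound on the total loss that is independent of $m$, and an optimal upper bound for well-chosen costs. For two groups, we determine the least possible harm of every information structure exactly.

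## 1 Introduction

Applicants for a loan or a job seldom see the rule that scores them. They see how people around them were scored, and they invest effort accordingly. Different communities therefore respond to different parts of the same rule. A rule chosen to maximize total improvement may then lead one community to make changes that lower its true quality.

Bechavod, Podimata, Wu and Ziani [2] formalized this problem. Their Do-No-Harm theorem [2, Theorem 4.3] says that a group is safe for every ground truth exactly when a certain matrix, built from the information and costs of all groups, is positive semidefinite (PSD). They concluded that proportional costs guarantee safety [2, Corollary 4.4], so that harm requires a disparity in costs.

The test does not say how large the harm is, or whether different costs would remove it. The second question matters to anyone who hopes to protect a group by subsidizing its effort. We answer both questions, and the answers reverse the conclusion about costs.

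### 1.1 Our Work

**A Cost-Free Characterization.** We measure harm as the loss of the harmed groups per unit of net social gain, and we introduce the *information condition number* $\kappa$ (Sec. 2). Regular costs can make the harm arbitrarily small if and only if $\kappa=1$. Our main theorem gives lower bounds on harm that hold for all regular costs at once, and an upper bound for well-chosen costs (Sec. 4.1).

**Two Groups and Given Costs.** For two groups, the least possible harm is $\frac12(1/\sin\theta-1)$, where $\theta$ is the smallest nonzero principal angle between their subspaces. We give the correct safety criterion for proportional costs. We also show that almost all costs expose a group to harm unless it is fully informed or orthogonal to every other group (Sec. 4.2).

**Tightness.** The lower bound for individual groups, the lower bound in terms of subspace dimension, and the upper bound are all optimal, including constants. Our remaining bound is tight up to a factor $m/(m-1)$ (Sec. 4.3).

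### 1.2 Related Work

Three lines of work are relevant. The first is strategic learning [12], including incentives for improvement [14], unequal costs [13, 16], and hidden rules [10]. The closest paper is [2], whose model and equilibrium formulas we use. Among its successors, Avasarala et al. [1] study disparities when agents receive noisy signals of the rule. Efthymiou et al. [9] bound the principal's loss from fairness constraints under peer learning. These works treat costs as given. We know of no earlier lower bound on harm that is uniform over costs, and no earlier correction of [2, Corollary 4.4].

The second line is frame theory. Our splittings are the resolutions of the identity of [6]. For one-dimensional subspaces, $\kappa=1$ is scalability in the sense of Kutyniok et al. [15], and $\kappa$ is the optimal condition number studied by Casazza and Chen [5]. The separation step in Lemma B.1 follows ideas from these two papers. The half-angle formula for optimally conditioning two complementary subspaces is classical [7]. Bemrose et al. [3] relate signed frame expansions to frame bounds, in the spirit of our upper bound and our criterion for proportional costs. Tselishchev [17] rescales unconditional rank-one expansions into frames using random test vectors, a device we also use. His estimate assumes bounds on whole operators and loses a constant factor. Harm controls only their symmetric parts, and separating zero harm from positive harm requires a lossless estimate.

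The third line is joint measurability of quantum observables [4, 8]. From it we borrow the use of a squared random sum of involutions and the extremal role of anticommuting matrices.

## 2 Model and Preliminaries

There are $m\ge2$ groups. The features of group $g$ span a subspace $S_g\subseteq\mathbb R^d$, with orthogonal projection $\Pi_g$. We call $(S_1,\dots,S_m)$ the *information structure* and write
$$U=S_1+\dots+S_m\ne\{0\},\qquad k=\max_g\dim S_g .$$
An agent with features $x$ has true quality $\langle w^\star,x\rangle$.

The principal deploys a rule $w$ with $\|w\|\le1$. Agents in group $g$ estimate it from their peers' scores as $\Pi_gw$. A feature change $\Delta$ costs them $\frac12\Delta^\top A_g\Delta$, where $A_g$ is symmetric positive definite. Their best response is $\Delta=A_g^{-1}\Pi_gw$ [2, Lemmas 3.1 and 3.2].

Put $B_g=\Pi_gA_g^{-1}$ and $B=\sum_gB_g$. The improvement of group $g$, and the rule that maximizes total improvement, are
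$$\mathcal I_g(w)=\langle B_gw^\star,w\rangle,\qquad w_{\rm SW}=\frac{Bw^\star}{\|Bw^\star\|}.$$
As in [2], we consider only ground truths with $Bw^\star\neq0$. We write $a_-=\max\{-a,0\}$.

**Definition 2.1 (Harm).** The *share* of group $g$ is $s_g=\mathcal I_g(w_{\rm SW})/\sum_j\mathcal I_j(w_{\rm SW})$. The *harm to group $g$* and the *total harm* are
$$H_g=\sup_{w^\star}\,(s_g)_-,\qquad H=\sup_{w^\star}\sum_g(s_g)_- .$$

Do-No-Harm holds for group $g$ and all ground truths exactly when $H_g=0$. Since shares sum to one, $1+2H=\sup_{w^\star}\sum_g|s_g|$.

**Definition 2.2 (Cost profiles).** Costs are *proportional* if $A_g^{-1}=c_gC$ for a common matrix $C$ and scalars $c_g>0$. They are *decomposable* if each $A_g$ commutes with $\Pi_g$. They are *regular* if $B$ has range $U$.

The first two classes are those of [2]. Regularity means that every direction in $U$ is the principal's choice for some ground truth.

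We regard operators on $U$ as vanishing on $U^\perp$. Let $\mathcal E$ be the convex cone of sums $\sum_gE_g$ in which each $E_g$ is symmetric PSD with range contained in $S_g$.

**Definition 2.3 (Information condition number).** Let
$$\kappa=\min\{\lambda:\ I_U\preceq E\preceq\lambda I_U\text{ for some }E\in\mathcal E\},\qquad \Lambda=\frac{\kappa+1}{2\sqrt\kappa}.$$

This semidefinite program is feasible, using a multiple of $\sum_g\Pi_g$, and its minimum is attained by compactness. We have $\Lambda\geq1$, with equality exactly when $\kappa=1$.

## 3 Equilibrium Computation

We first express the shares in a form that separates information from costs. The proofs are in Appendix A.

**Lemma 3.1.** *For any costs and any $h\ge0$, we have $H_g\le h$ if and only if $B_g^\top B+B^\top B_g+2hB^\top B\succeq0$.*

The case $h=0$ is the test of [2, Theorem 4.3]. To reason about all costs together, we use the following objects. A *splitting* is a family of linear maps $M_g:U\to S_g$ with $\sum_gM_g=I_U$. The maps need not be symmetric.

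**Lemma 3.2.** *Suppose the costs are regular, and let $R:U\to\mathbb R^d$ be a linear right inverse of $B$. Then $M_g=B_gR$ is a splitting. For each unit $u\in U$, the ground truth $w^\star=Ru$ gives $w_{\rm SW}=u$ and $s_g=\langle M_gu,u\rangle$.*

**Lemma 3.3.** *Proportional costs, decomposable costs, and Lebesgue-almost all costs are regular. Put $E_g=c_g\Pi_g$ in the proportional case and $E_g=\Pi_gA_g^{-1}$ in the decomposable case. In both cases $E=\sum_gE_g$ is invertible on $U$, and for every ground truth,*
$$s_g=\langle E_gE^{-1}u,u\rangle,\qquad u=w_{\rm SW}.\tag{1}$$

## 4 Equilibrium Analysis

We now bound the harm that an information structure forces. The proofs are in Appendix B.

### 4.1 Do-No-Harm

Harm already occurs when both groups have the identity as their cost matrix.

**Example 4.1.** Let $A_1=A_2=I_2$, $S_1=\operatorname{span}(1,0)$, $S_2=\operatorname{span}(1,1)$, and $w^\star=(-1,5)$. Then $B_1w^\star=(-1,0)$ and $B_2w^\star=(2,2)$, so
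$$w_{\rm SW}=(1,2)/\sqrt5,\qquad \mathcal I_1(w_{\rm SW})=-1/\sqrt5 .$$
In general, group 1 is harmed exactly when $w^\star_1(3w^\star_1+w^\star_2)<0$. By symmetry between the groups, one of them is harmed for a fraction $\frac2\pi\arctan\frac13\approx20\%$ of all directions $w^\star$.

**Remark 4.2.** Example 4.1 refutes [2, Corollary 4.4]. The proof given there infers that $\Pi_2\Pi_1$ has a nonnegative quadratic form because its eigenvalues are nonnegative. That inference needs symmetry. The matrix test of [2] is unaffected.

Our main theorem shows that no regular change of costs removes such harm. Let $T_k$ be one coordinate of a uniformly random unit vector in $\mathbb R^{k+1}$, and put
$$\phi_k(L)=\mathbb E\,|1+LT_k|=1+2\,\mathbb E(1+LT_k)_- .$$
This function is even and convex, so it is nondecreasing for $L\geq0$. It exceeds $1$ for every $L>1$.

**Theorem 4.3.** *Fix an information structure. Every regular cost profile satisfies*

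- *(a)* $\ \sum_gH_g\ge\Lambda-1$;
- *(b)* $\ 1+2H\ge\phi_k(\Lambda)$;
- *(c)* $\ 1+2H\ge\sqrt{(1-1/m)^2+\Lambda^2/m}$.

*Conversely,*

- *(d) for every $\varepsilon>0$, some decomposable cost profile satisfies $1+2H\le\Lambda+\varepsilon$.*

By (a), some group has $H_g\ge(\sqrt\kappa-1)^2/(2m\sqrt\kappa)$. Part (b) depends on neither the number of groups nor the number of features. For $k=2$, it reads $H\ge(\Lambda-1)^2/(4\Lambda)$.

The theorem also covers a principal who maximizes $\sum_g\pi_g\mathcal I_g$ with weights $\pi_g>0$, when shares are weighted in the same way. This amounts to replacing $A_g$ by $A_g/\pi_g$.

**Corollary 4.4.** *The infimum of $H$ over regular costs is zero if and only if $\kappa=1$. Moreover, the following are equivalent.*

1. *Under some regular cost profile, for every $w^\star$, the rule $w_{\rm SW}$ strictly improves every group that any rule can strictly improve.*
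2. *$I_U=\sum_gE_g$ for PSD operators $E_g$ with range exactly $S_g$.*

For example, three lines at mutual angle $60^\circ$ in the plane satisfy condition 2, because $\sum_g\Pi_g=\frac32I$.

**Remark 4.5.** Regularity cannot be dropped. In Example 4.1, replace $A_1^{-1}$ by $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. Then $B$ has rank one, and the shares are always $3/5$ and $2/5$. Parts (a)–(c) do hold for *every* cost profile if $\kappa$ is computed from the orthogonal projections of the $S_g$ onto the range of $B$.

### 4.2 Two Groups and Given Costs

For two groups, let $\theta$ be the smallest nonzero principal angle between $S_1$ and $S_2$, or $\pi/2$ if there is none. Then $\theta=\pi/2$ exactly when $\Pi_1$ and $\Pi_2$ commute.

**Theorem 4.6.** *If $m=2$, then $\kappa=\cot^2(\theta/2)$ and $\Lambda=1/\sin\theta$. Under every regular cost profile, each group has*
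$$H_g\ge\frac12\Big(\frac1{\sin\theta}-1\Big).$$
*Under every proportional cost profile, $H_1$, $H_2$ and $H$ all equal this value.*

Proportional costs are thus optimal among regular costs for two groups, but they are safe only when the projections commute. As $\theta\to0$, the loss becomes an arbitrarily large multiple of the net gain.

For any number of groups, we can also describe safety under given costs.

**Proposition 4.7.**

- *(a) Under proportional costs, $H_g=0$ if and only if $\Pi_g$ commutes with $\sum_jc_j\Pi_j$.*
- *(b) Suppose $S_g\ne\mathbb R^d$ and $S_g$ is not orthogonal to some other $S_j$. Then $H_g>0$ for almost every cost profile.*

Part (a) replaces [2, Corollary 4.4]. Part (b) is a converse to [2, Corollary 4.5], which guarantees safety for orthogonal subspaces.

### 4.3 Tightness of the Bounds

Call costs *isotropic* if each $A_g$ is a multiple of the identity.

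**Theorem 4.8.** *Fix $\kappa\ge1$. Each of the following is achieved by an information structure with condition number $\kappa$.*

- *(a) For any $m\geq2$: there are $m$ groups, and identical isotropic costs give $H_g=(\Lambda-1)/m$ for all $g$ and $1+2H\le\sqrt{1+\Lambda^2/(m-1)}$.*
- *(b) For any $k\ge1$ and $\varepsilon>0$: all subspaces have dimension $k$, and some isotropic costs give $1+2H\le\phi_k(\Lambda)+\varepsilon$.*
- *(c) For any $m\ge2$ and $k\ge1$: there are $m$ subspaces of dimension $k$, and some isotropic costs give $1+2H\le1+13\Lambda/\sqrt{\min\{m,k\}}$.*
- *(d) For any $m\ge2$ and $k\ge1$: there are $m$ subspaces of dimension $k$, and all regular costs give $1+2H\ge\Lambda$.*

Hence parts (a), (b) and (d) of Theorem 4.3 are optimal, and its part (c) is tight up to a factor $m/(m-1)$. We also obtain the joint dependence on all three parameters.

**Corollary 4.9.** *Over all structures with parameters $m,k,\kappa$ and all regular costs,*
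$$\inf\,(1+2H)=\Theta\left(1+\sqrt{\frac{\kappa}{\min\{m,k\}}}\right),$$
*with absolute constants.*

## 5 Conclusion

Under peer learning, the information structure decides whether regular costs can make welfare maximization nearly harmless. When $\kappa>1$, equalizing costs or reweighting groups leaves a positive amount of harm, as long as the resulting profile is regular. One can instead change what the groups know, or change the objective. For instance, deploying $w^\star$ itself is harmless under decomposable costs [2, Theorem 4.15].

Our measure of harm is a worst case over ground truths and is relative to the net gain, which may be small at the worst ground truth. Bounds under a given prior would complement it. For $m\ge3$, we bound the least harm of an individual structure but do not compute it exactly. Finally, we retain linear rules and quadratic costs, and our proofs use the resulting linearity of the responses.

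## References

[1] S. Avasarala, S. Wang, J. Ziani. The disparate effects of partial information in Bayesian strategic learning. AIES, 2025. arXiv:2506.00627.

[2] Y. Bechavod, C. Podimata, Z. S. Wu, J. Ziani. Information discrepancy in strategic learning. ICML, 2022. Statement numbers refer to arXiv:2103.01028.

[3] T. Bemrose, P. G. Casazza, V. Kaftal, R. G. Lynch. The unconditional constants for Hilbert space frame expansions. arXiv:1405.6656.

[4] A. Bluhm, I. Nechita. Joint measurability of quantum effects and the matrix diamond. J. Math. Phys., 2018.

[5] P. G. Casazza, X. Chen. Frame scalings: a condition number approach. arXiv:1510.01653.

[6] P. G. Casazza, G. Kutyniok. Frames of subspaces. arXiv:math/0311384.

[7] J. Demmel. The condition number of equivalence transformations that block diagonalize matrix pencils. SIAM J. Numer. Anal., 1983.

[8] S. Designolle. Most incompatible measurements and sum-of-squares optimisation. arXiv:2509.10381.

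[9] V. Efthymiou, E. Fedorova, C. Podimata. Desirable effort fairness and optimality trade-offs in strategic learning. arXiv:2510.19098.

[10] G. Ghalme, V. Nair, I. Eilat, I. Talgam-Cohen, N. Rosenfeld. Strategic classification in the dark. ICML, 2021.

[11] P. R. Halmos. Two subspaces. Trans. Amer. Math. Soc., 1969.

[12] M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. ITCS, 2016.

[13] L. Hu, N. Immorlica, J. W. Vaughan. The disparate effects of strategic manipulation. FAT*, 2019.

[14] J. Kleinberg, M. Raghavan. How do classifiers induce agents to invest effort strategically? EC, 2019.

[15] G. Kutyniok, K. A. Okoudjou, F. Philipp, E. K. Tuley. Scalable frames. arXiv:1204.1880.

[16] S. Milli, J. Miller, A. D. Dragan, M. Hardt. The social cost of strategic classification. FAT*, 2019.

[17] A. Tselishchev. Rescaling of unconditional Schauder frames in Hilbert spaces and completely bounded maps. arXiv:2508.02802.

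## A Supplementary Material for Section 3

**Proof of Lemma 3.1.** By the definitions,
$$s_g=\frac{\langle B_gw^\star,Bw^\star\rangle}{\|Bw^\star\|^2}.\tag{2}$$
So $H_g\le h$ means that $\langle B_gw,Bw\rangle+h\|Bw\|^2\ge0$ whenever $Bw\ne0$. This expression vanishes when $Bw=0$, and it is half the quadratic form of the stated matrix. ∎

**Proof of Lemma 3.2.** The range of $B_gR$ lies in $S_g$, and $\sum_gB_gR=BR=I_U$. Substitute $w^\star=Ru$ in (2). ∎

**Proof of Lemma 3.3.** In both named cases, $E_g$ is PSD with range $S_g$, and $B_g=E_gC$ for an invertible $C$. In the decomposable case $C=I$. The kernel of $E$ is $\bigcap_gS_g^\perp=U^\perp$, so $B=EC$ has range $U$. The projection of $Cw^\star$ onto $U$ is $E^{-1}Bw^\star$. Hence $B_gw^\star=E_gE^{-1}Bw^\star$, and (1) follows from (2).

In general, regularity means $\det(BB^\top|_U)\ne0$. This determinant is a polynomial in the entries of the $A_g^{-1}$, and it is nonzero at identity costs. Its zero set is therefore null. Matrix inversion is a diffeomorphism of the positive definite cone, so it preserves null sets. ∎

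## B Supplementary Material for Section 4

### B.1 Omitted Proofs from Subsection 4.1

All three lower bounds come from one certificate, which depends only on the information structure. We write $\|\cdot\|_1$ for the trace norm.

**Lemma B.1.** *Suppose $\kappa>1$. There are a linear map $F:U\oplus U\to U$, an operator $Z$ on $U$, and symmetric operators $\Gamma_g$ on $U\oplus U$ such that:*

1. *$\operatorname{tr}(FF^\top)=1$ and $\operatorname{tr}Z=\Lambda$;*
2. *$-I\preceq\Gamma_g\preceq I$ and $\operatorname{tr}(F\Gamma_gF^\top)\ge0$;*
3. *$F\Gamma_gF^\top x=Zx$ for all $x\in S_g$.*

*Proof.* Let $\delta=(\kappa-1)/(\kappa+1)$. A symmetric operator at operator-norm distance less than $\delta$ from $I_U$ is positive definite with condition number less than $\kappa$. So the open ball of radius $\delta$ about $I_U$ misses $\mathcal E$. The closed ball meets $\mathcal E$, at a multiple of an optimizer in Definition 2.3.

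Separating the ball from the cone gives a symmetric $Y\neq0$ such that $X\mapsto\operatorname{tr}(YX)$ is nonnegative on $\mathcal E$ and nonpositive on the ball. Its maximum on the closed ball is therefore zero:
$$\operatorname{tr}Y+\delta\|Y\|_1=0 .$$
Write $Y=P-Q$ with $P,Q\succeq0$ and $PQ=0$. The last equation says that $\operatorname{tr}Q=\kappa\operatorname{tr}P$. Scale $Y$ so that $\operatorname{tr}P=\frac12$.

For $x\in S_g$ we have $xx^\top\in\mathcal E$, so $\|Q^{1/2}x\|\le\|P^{1/2}x\|$. Thus $P^{1/2}x\mapsto Q^{1/2}x$ is a well-defined contraction on $P^{1/2}S_g$. Extend it by zero on the orthogonal complement to a contraction $K_g$ on $U$. With $t=\sqrt\kappa$, define
$$F(a,b)=P^{1/2}a+t^{-1}Q^{1/2}b,\qquad Z=\frac{P+Q}{t},\qquad
\Gamma_g=\begin{pmatrix}t^{-1}(I-K_g^\top K_g)&K_g^\top\\K_g&0\end{pmatrix}.$$
Property 1 follows from the values of $\operatorname{tr}P$ and $\operatorname{tr}Q$.

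For $z=(a,b)$,
$$|\langle\Gamma_gz,z\rangle|\le t^{-1}\big(\|a\|^2-\|K_ga\|^2\big)+2\|K_ga\|\|b\|\le\|a\|^2+\|b\|^2 .$$
The off-diagonal blocks contribute nothing to $\operatorname{tr}(F\Gamma_gF^\top)$, since $P^{1/2}Q^{1/2}=0$. The diagonal blocks are PSD. This proves property 2.

Finally, take $x\in S_g$ and $a=P^{1/2}x$. Then $F^\top x=(a,t^{-1}K_ga)$, so $\Gamma_gF^\top x=(t^{-1}a,K_ga)$. Applying $F$ gives $t^{-1}(P+Q)x$, which is property 3. ∎

We will also use a Gaussian formula for $\phi_k$. Let $X,X'$ be independent $\chi^2_k$ variables. The ratio $X/(X+X')$ has law $\mathrm{Beta}(k/2,k/2)$ and is independent of $X+X'$. So $(X-X')/(X+X')$ has density proportional to $(1-s^2)^{k/2-1}$ on $(-1,1)$, which is the law of $T_k$. Since $\mathbb E(X+X')=2k$,
$$\frac1k\,\mathbb E\Big|\frac{L+1}2X-\frac{L-1}2X'\Big|=\phi_k(L).\tag{3}$$

**Proof of Theorem 4.3.** Parts (a)–(c) are trivial if $\kappa=1$, so assume $\kappa>1$ for these parts. Take the splitting of Lemma 3.2 and put
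$$N_g=\tfrac12(M_g+M_g^\top),\qquad D_g=F^\top N_gF .$$
By Lemma 3.2, for every set $\mathcal G$ of groups and every $v\in U$,
$$N_g\succeq-H_gI_U,\qquad\sum_{g\in\mathcal G}N_g\succeq-HI_U,\qquad\sum_g|\langle N_gv,v\rangle|\le(1+2H)\|v\|^2.\tag{4}$$
Since $F\Gamma_gF^\top$ is symmetric and $M_g$ has range in $S_g$, Lemma B.1 gives
$$\operatorname{tr}(\Gamma_gD_g)=\operatorname{tr}(F\Gamma_gF^\top M_g)=\operatorname{tr}(ZM_g).$$
Using $\sum_gM_g=I_U$ and $\|\Gamma_g\|\le1$, we obtain
$$\sum_g\operatorname{tr}D_g=1,\qquad\sum_g\operatorname{tr}(\Gamma_gD_g)=\Lambda,\qquad L:=\sum_g\|D_g\|_1\ge\Lambda.\tag{5}$$

*Part (a).* The operator $F(I-\Gamma_g)F^\top$ is PSD and has trace at most one. By (4) and (5),
$$1-\Lambda=\sum_g\operatorname{tr}\big(F(I-\Gamma_g)F^\top N_g\big)\ge-\sum_gH_g .$$

*Part (b).* The quadratic form $\langle D_gz,z\rangle=\langle M_gFz,\Pi_gFz\rangle$ vanishes on $\ker(\Pi_gF)$, which has codimension at most $k$. A subspace on which the form is definite meets this kernel trivially. So $D_g$ has at most $k$ positive and at most $k$ negative eigenvalues.

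Let $z$ be a standard Gaussian vector in $U\oplus U$. Padding with zero coefficients, $\langle D_gz,z\rangle$ has the law of
$$\sum_{i=1}^k\alpha_i\zeta_i^2-\sum_{i=1}^k\beta_i(\zeta_i')^2 ,$$
where $\alpha_i,\beta_i\ge0$ and the $\zeta_i,\zeta_i'$ are independent standard Gaussians. The expected absolute value is convex in $(\alpha,\beta)$ and unchanged by permuting the entries of $\alpha$ or of $\beta$. Averaging over these permutations gives
$$\mathbb E|\langle D_gz,z\rangle|\ge\frac1k\mathbb E|a_gX-b_gX'|,\qquad a_g=\sum_i\alpha_i,\quad b_g=\sum_i\beta_i .$$
By (5), $\sum_ga_g=(L+1)/2$ and $\sum_gb_g=(L-1)/2$. Apply (4) to $v=Fz$, noting that $\mathbb E\|Fz\|^2=1$. The triangle inequality and (3) then give
$$1+2H\ge\sum_g\mathbb E|\langle D_gz,z\rangle|\ge\phi_k(L)\ge\phi_k(\Lambda).$$

*Part (c).* Choose symmetric $J_g$ with $J_g^2=I$ and $\operatorname{tr}(J_gD_g)=\|D_g\|_1$. Fix $p\in(0,1)$, and put each group in $\mathcal G$ independently with probability $p$. Define
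$$\xi_g=\frac{\mathbf 1_{g\in\mathcal G}-p}{\sqrt{p(1-p)}},\qquad\Omega=\frac12\Big(I-\frac1{\sqrt m}\sum_j\xi_jJ_j\Big)^2\succeq0 .$$
The $\xi_j$ are independent with mean zero and variance one. Expanding the square gives $\mathbb E\Omega=I$ and
$$\mathbb E[\mathbf 1_{g\in\mathcal G}\,\Omega]=\Big(p+\frac{1-2p}{2m}\Big)I-\sqrt{\frac{p(1-p)}m}\,J_g .$$
By (4), $\sum_{g\in\mathcal G}D_g\succeq-HF^\top F$. Therefore
$$-H\le\mathbb E\operatorname{tr}\Big(\Omega\sum_{g\in\mathcal G}D_g\Big)=p+\frac{1-2p}{2m}-L\sqrt{\frac{p(1-p)}m}.$$
Rearranging and using $L\geq\Lambda$,
$$1+2H\ge(1-2p)\Big(1-\frac1m\Big)+2\sqrt{p(1-p)}\,\frac\Lambda{\sqrt m}.$$
The vector $(1-2p,\,2\sqrt{p(1-p)})$ ranges over the open upper half of the unit circle. Maximizing over $p$ proves (c).

*Part (d).* Consider any decomposable costs, and let $\mu\le\nu$ be the extreme eigenvalues of $E$ on $U$. By (1) and Cauchy–Schwarz,
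$$\sum_g|s_g|\le\sum_g\|E_g^{1/2}E^{-1}u\|\,\|E_g^{1/2}u\|\le\sqrt{\langle E^{-1}u,u\rangle\langle Eu,u\rangle}\le\frac{\mu+\nu}{2\sqrt{\mu\nu}} .$$
The last step is Kantorovich's inequality. It follows from $E+\mu\nu E^{-1}\preceq(\mu+\nu)I_U$ and the AM–GM inequality.

Now let $\sum_gE_g^0$ be optimal in Definition 2.3, and take $A_g^{-1}=E_g^0+\eta I$ with $\eta>0$. These costs are decomposable, with $E_g=E_g^0+\eta\Pi_g$. As $\eta\to0$ we have $\nu/\mu\to\kappa$, so the bound tends to $\Lambda$. ∎

For the last claim of Remark 4.5, let $U'$ be the range of $B$, with orthogonal projection $\Pi'$, and let $R$ be a right inverse of $B$ on $U'$. Then $M_g=\Pi'B_gR$ is a splitting for the subspaces $\Pi'S_g$, which have dimension at most $k$. We still have $s_g=\langle M_gu,u\rangle$ at $w^\star=Ru$, so the proofs of (a)–(c) apply unchanged.

We record one more fact. If $H_g=0$, the quadratic form $\langle B_gw,Bw\rangle$ is nonnegative, so its gradient vanishes at each of its zeros $z$:
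$$\langle B_gz,Bw\rangle+\langle B_gw,Bz\rangle=0\qquad\text{for all }w.\tag{6}$$

**Proof of Corollary 4.4.** The first statement follows from Theorem 4.3(a) and (d), since $H\ge\max_gH_g$. For the equivalence, note that some rule strictly improves group $g$ exactly when $B_gw^\star\ne0$.

Assume condition 2 and take $A_g^{-1}=E_g+I-\Pi_g$. Then $B_g=E_g$, and $B$ is the orthogonal projection onto $U$. So $\mathcal I_g(w_{\rm SW})$ is a positive multiple of $\langle E_gw^\star,w^\star\rangle$, which is positive whenever $E_gw^\star\ne0$.

Assume condition 1, so that every $H_g$ is zero. For $z\in\ker B$, equation (6) and regularity give $B_gz\perp U$, hence $B_gz=0$. Since $w-RBw\in\ker B$ for all $w$, we get $B_g=M_gB$. Thus $M_g$ has rank $\dim S_g$.

The symmetric part $N_g$ of $M_g$ is PSD, and its form vanishes on $U\cap S_g^\perp$. Its range therefore lies in $S_g$. If $N_gu=0$ for a unit $u\in U$, then group $g$ does not improve at $w^\star=Ru$, and condition 1 forces $M_gu=0$. So $\operatorname{rank}N_g\ge\operatorname{rank}M_g=\dim S_g$, and $E_g=N_g$ satisfies condition 2. ∎

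### B.2 Omitted Proofs from Subsection 4.2

**Proof of Theorem 4.6.** We use the two-subspace decomposition [11]. The space $U$ is an orthogonal sum of lines and planes that are invariant under both projections. Each plane meets $S_1$ and $S_2$ in two lines at an angle $\theta_i\in(0,\pi/2)$. We have $\theta=\min_i\theta_i$, or $\theta=\pi/2$ if there are no planes.

Compress any splitting to one of these planes. The result is a splitting for two distinct lines. Such a splitting is unique, and consists of the projection onto each line along the other. In a suitable orthonormal basis, each of these maps is
$$\begin{pmatrix}1&-\cot\theta_i\\0&0\end{pmatrix}.$$
Its symmetric part has eigenvalues $\frac12(1\pm1/\sin\theta_i)$. Lemma 3.2 now gives the lower bound for each group.

For proportional costs, the splitting $E_gE^{-1}$ in (1) preserves every summand. On each one-dimensional summand it is a scalar in $[0,1]$. So the lower bound is an equality. At most one of two shares is negative, so $H=\max\{H_1,H_2\}$.

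Applying Theorem 4.3(a) to proportional costs gives $\Lambda\le1/\sin\theta$, that is, $\kappa\le\cot^2(\theta/2)$. This settles the case $\theta=\pi/2$. Otherwise, take the plane with angle $\theta$. Let $e$ be a unit bisector of the acute angle, and let $f$ be a unit vector in the plane orthogonal to $e$. Every $x\in S_1\cup S_2$ satisfies $\langle x,e\rangle^2=\cot^2(\theta/2)\langle x,f\rangle^2$. The operators $xx^\top$ generate $\mathcal E$, so $\langle Ee,e\rangle=\cot^2(\theta/2)\langle Ef,f\rangle$ for all $E\in\mathcal E$. Hence $\kappa\ge\cot^2(\theta/2)$. ∎

**Proof of Proposition 4.7.** If $H_g=0$, then (6) gives
$$\Pi_gBz=0\qquad\text{for all }z\in\ker B_g,\tag{7}$$
because $B_g$ has range $S_g$.

(a) Here $B=EC$ with $E=\sum_jc_j\Pi_j$, and $C\ker B_g=S_g^\perp$. So (7) says that $E$ preserves $S_g^\perp$. Being symmetric, $E$ then commutes with $\Pi_g$. Conversely, if they commute, then $\langle B_gw,Bw\rangle=c_g\langle E\Pi_gCw,\Pi_gCw\rangle\ge0$.

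(b) Fix all cost matrices except $A_j$, and fix a nonzero $z\in\ker B_g$. Equation (7) prescribes the value of $\Pi_g\Pi_jA_j^{-1}z$. As $X$ ranges over symmetric matrices, $Xz$ ranges over $\mathbb R^d$. Since $\Pi_g\Pi_j\ne0$, the linear map $X\mapsto\Pi_g\Pi_jXz$ is nonzero. So $A_j^{-1}$ is confined to a null set. The set of profiles with $H_g=0$ is closed by Lemma 3.1, and Fubini's theorem shows that it is null. ∎

### B.3 Omitted Proofs from Subsection 4.3

Three of the four constructions share the following form.

**Lemma B.2.** *Let $V_g,W_g\in\mathbb R^{n\times k}$ have orthonormal columns, and let $p_g>0$ sum to one. Suppose*
$$\sum_gp_gV_gV_g^\top=\sum_gp_gW_gW_g^\top=\frac knI,\qquad\sum_gp_gV_gW_g^\top=0.\tag{8}$$
*Given $\kappa\geq1$, put $S_g=\{(\sqrt\kappa\,V_gz,W_gz):z\in\mathbb R^k\}\subseteq\mathbb R^{2n}$ and $A_g=I/p_g$. This structure has condition number $\kappa$. When $w_{\rm SW}=(x,y)$,*
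$$s_g=p_g\,\frac nk\Big(\|V_g^\top x\|^2+\|W_g^\top y\|^2+2\Lambda\langle V_g^\top x,W_g^\top y\rangle\Big).\tag{9}$$

*Proof.* With $t=\sqrt\kappa$, we have
$$\Pi_g=\frac1{1+\kappa}\begin{pmatrix}tV_g\\W_g\end{pmatrix}\begin{pmatrix}tV_g\\W_g\end{pmatrix}^{\!\top},\qquad E=\sum_gp_g\Pi_g=\frac k{n(1+\kappa)}\begin{pmatrix}\kappa I&0\\0&I\end{pmatrix}.$$
So $U=\mathbb R^{2n}$, and the condition number is at most $\kappa$. For every member of $\mathcal E$, the trace of the first diagonal block is $\kappa$ times that of the second. So the condition number is at least $\kappa$. By (1),
$$s_g=p_g\,\frac nk\,\big\langle t^{-1}V_g^\top x+W_g^\top y,\ tV_g^\top x+W_g^\top y\big\rangle .$$
This equals (9), because $t+t^{-1}=2\Lambda$. ∎

**Proof of Theorem 4.8.**

*Part (a).* Let $n=k=2^{m-1}$. For $1\le j<m$, define
$$\gamma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(m-1-j)} .$$
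These are anticommuting symmetric involutions, so $\gamma(a)=\sum_ja_j\gamma_j$ satisfies $\gamma(a)^2=\|a\|^2I$.

Let $\sigma_1,\dots,\sigma_m\in\mathbb R^{m-1}$ be the unit vertices of a centered regular simplex. Then $\sum_g\sigma_g=0$ and $\frac1m\sum_g\sigma_g\sigma_g^\top=I/(m-1)$. The choice $V_g=I$, $W_g=\gamma(\sigma_g)$, $p_g=1/m$ satisfies (8).

For a unit vector $(x,y)$, put $a_j=2\langle x,\gamma_jy\rangle$. Then $\|a\|^2=2\langle x,\gamma(a)y\rangle\le\|a\|$, so $\|a\|\le1$. Equation (9) becomes
$$s_g=\frac{1+\Lambda\langle\sigma_g,a\rangle}m .$$
Thus $H_g\le(\Lambda-1)/m$, and Theorem 4.3(a) forces equality for every $g$. By Cauchy–Schwarz,
$$\Big(\sum_g|s_g|\Big)^2\le\frac1m\sum_g\big(1+\Lambda\langle\sigma_g,a\rangle\big)^2\le1+\frac{\Lambda^2}{m-1}.$$

*Part (b).* For a unit vector $u=(x,y)$, let
$$f_u(V,W)=\frac nk\Big|\|V^\top x\|^2+\|W^\top y\|^2+2\Lambda\langle V^\top x,W^\top y\rangle\Big| .$$
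First let $V,W$ be independent and uniform among $n\times k$ matrices with orthonormal columns. Put $\alpha=\|x\|$ and $\beta=\|y\|$. The vector $\sqrt n\,V^\top x$ has the law of $\alpha\zeta^{(n)}$, where
$$\zeta^{(n)}=\frac{\sqrt n\,(G_1,\dots,G_k)}{\|(G_1,\dots,G_n)\|}$$
and the $G_i$ are independent standard Gaussians. As $n\to\infty$, $\zeta^{(n)}$ tends to $G=(G_1,\dots,G_k)$ almost surely. It also converges in $L^2$, since $\mathbb E\|\zeta^{(n)}\|^2=k=\mathbb E\|G\|^2$. The same applies to $W$, with an independent copy $G'$. Hence, uniformly in $(\alpha,\beta)$,
$$\mathbb Ef_u\longrightarrow\frac1k\,\mathbb E\Big|\alpha^2\|G\|^2+\beta^2\|G'\|^2+2\Lambda\alpha\beta\langle G,G'\rangle\Big| .$$
The matrix $\left(\begin{smallmatrix}\alpha^2&\Lambda\alpha\beta\\\Lambda\alpha\beta&\beta^2\end{smallmatrix}\right)$ has eigenvalues $(1\pm\ell)/2$, where
$$\ell^2=(\alpha^2-\beta^2)^2+4\Lambda^2\alpha^2\beta^2\le\Lambda^2 .$$
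By rotation invariance and (3), the limit is $\phi_k(\ell)\le\phi_k(\Lambda)$. Fix $n$ so that $\sup_u\mathbb Ef_u\le\phi_k(\Lambda)+\varepsilon/2$.

The function $f_u(V,W)$ is jointly continuous on a compact set. Rounding $(V,W)$ to a fine finite net gives a finitely supported law with $\sup_u\mathbb Ef_u\le\phi_k(\Lambda)+\varepsilon$.

Next replace $(V,W)$ by $(OV,O'W)$, where $O,O'$ are independent uniform signed permutation matrices. The bound is preserved, because $f_{(x,y)}(OV,O'W)=f_{(O^\top x,\,O'^\top y)}(V,W)$. The new law satisfies (8) exactly, because $\mathbb EO=0$ and $\mathbb E[OMO^\top]=(\operatorname{tr}M/n)I$ for every $M$.

Create one group for each atom of this law, with $p_g$ its probability. By (9), $\sum_g|s_g|=\mathbb Ef_u\le\phi_k(\Lambda)+\varepsilon$.

*Part (c).* Let $n=k$ and $r=\lfloor m/2\rfloor$. Draw independent uniform orthogonal $k\times k$ matrices $O_1,\dots,O_r$, and put
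$$\tau=\max_{\|a\|=\|x\|=\|y\|=1}\ \sum_{j=1}^ra_j\langle x,O_jy\rangle .$$
For fixed unit $x,y$, the variable $\langle x,O_jy\rangle$ is a coordinate of a uniform unit vector in $\mathbb R^k$. It is symmetric, and its even moments are at most those of $N(0,1/k)$. So for fixed unit $a,x,y$, the sum exceeds $s>0$ with probability at most $e^{-ks^2/2}$.

Take $\frac16$-nets of the three spheres, with at most $13^{r+2k}$ triples in total. By trilinearity, $\tau$ is at most twice the maximum over these triples. Since $2\ln13<6$, a union bound gives a choice of matrices with $\tau\le2\sqrt{6(2+r/k)}$.

Use $2r$ equally weighted groups, with $V_g=I$ and $W_g$ running over $\pm O_1,\dots,\pm O_r$. If $m$ is odd, split one group into two copies of half the weight. Then (8) holds. By (9) and $2\|x\|\|y\|\le1$,
$$\sum_g|s_g|\le1+\frac{2\Lambda}r\sum_j|\langle x,O_jy\rangle|\le1+\frac{\Lambda\tau}{\sqrt r}\le1+\frac{13\Lambda}{\sqrt{\min\{m,k\}}} .$$
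The last step uses $r\ge m/3$ and $2\sqrt{42}<13$.

*Part (d).* Choose $k$-dimensional subspaces $S_1,S_2\subseteq\mathbb R^{2k}$ whose principal angles all equal $\theta$, where $\cot^2(\theta/2)=\kappa$. Put $S_g=S_2$ for $g\ge3$. Repeating a subspace does not change $\mathcal E$, so the condition number is $\kappa$ by Theorem 4.6.

For any regular costs, $(M_1,\sum_{g\ge2}M_g)$ is a splitting for $(S_1,S_2)$. The compression argument in the proof of Theorem 4.6 gives $H\ge H_1\ge(\Lambda-1)/2$. ∎

**Proof of Corollary 4.9.** By the symmetry of $T_k$, we have $\phi_k(\Lambda)\ge\Lambda\,\mathbb E|T_k|$. For a standard Gaussian vector $G\in\mathbb R^{k+1}$,
$$\sqrt{2/\pi}=\mathbb E|G_1|=\mathbb E|T_k|\;\mathbb E\|G\|\le\sqrt{k+1}\;\mathbb E|T_k| ,$$
so $\mathbb E|T_k|\ge1/\sqrt{\pi k}$. Parts (b) and (c) of Theorem 4.3 therefore give
$$1+2H\ge\max\left\{1,\ \frac{\Lambda}{\sqrt{\pi\min\{m,k\}}}\right\}.$$
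Theorem 4.8(c) gives the matching upper bound, and $\sqrt\kappa/2\le\Lambda\le\sqrt\kappa$. ∎
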